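# Plug-and-play control of dynamical distribution networks with arbitrary flow constraints: a converse passivity theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturated proportional-integral (PI) controllers balance the load in a connected distribution network whenever the constant in/outflows can be carried strictly inside the flow constraints. We ask which other controllers can be put on an edge without losing this property, whatever the graph, the constraints and the PI gains on the remaining edges. The main result is a converse passivity theorem. If a nonlinear controller delivers net energy along a periodic motion that depends in a Lipschitz way on its input, then some finite network of storages and saturated PI controllers sustains an oscillation arbitrarily close to that motion. Two exact conditions follow. A saturated rational controller $K(s)$, made of an integrator, possible resonant terms and a stable part, qualifies if and only if $1/K$ is a Bernstein function other than a multiple of $s$. A PI controller with back-calculation anti-windup qualifies if and only if its tracking time is at least its integral time. The qualifying controllers of both types can be mixed freely.

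## I. INTRODUCTION

A dynamical distribution network is a directed graph whose vertices store a commodity and whose edges transport it. Each edge flow is a control input confined to a closed interval, and unknown constant flows enter and leave at some of the vertices. Wei and van der Schaft [1]–[3] placed a saturated PI controller on every edge and asked when the storage levels converge to a common value. Their final answer [3] is the *interior point condition*, a property of the network alone.

We study the complementary problem. Call a controller *plug-and-play* if it can replace the PI controller on an edge without any change in this condition, for all graphs, constraint intervals and positive PI gains on the other edges. The question arises as soon as one adds derivative action, anti-windup, or an internal model for periodic in/outflows [4]. Passivity is the usual sufficient condition in such networks [4]–[6]. We show that passivity along regular periodic motions is necessary, and determine the plug-and-play controllers in two standard classes.

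Section II fixes notation. Section III describes the model and proves sufficient conditions. For linear controllers the argument there adapts the inequalities of Zames and Falb [7] and Willems and Brockett [8]; the kernels involved are the completely positive kernels of [9].

Sections IV and V contain the converse theorem. For linear systems the necessity of passivity is classical [10], since one resonator tuned to an offending frequency suffices. For nonlinear input-output maps, Khong and van der Schaft [11] proved a converse in which the environment ranges over general passive maps. Here the environment must be a finite, time-invariant network of storages and saturated PI controllers. The difficulty is that a nonlinear controller may deliver net energy while absorbing energy at some harmonics, which a linear passive network cannot supply. We combine Foster's reactance synthesis [12] with the fact that nonlinear reactances move power between frequencies [13]. The edge splitting of [1] provides such reactances. We prove that they can produce every required transfer of power, and that further saturated edges can hold the waveform in place.

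Section VI derives the two exact conditions. Multiplier conditions of the type in [7] are in general not necessary for stability [14], although in discrete time they become exact after lifting to vector-valued nonlinearities [15]. Our necessity result uses scalar saturations and a single copy of the controller under test. Conclusions follow in Section VII.

## II. PRELIMINARIES AND NOTATIONS

Graphs are finite and directed, and may have parallel edges. The column $B_e$ of the incidence matrix $B$ has entry $1$ at the head of the edge $e$ and $-1$ at its tail. For $a<b$ we put $\operatorname{sat}(s;a,b)=\min\{\max\{s,a\},b\}$.

For $T$-periodic functions, $\bar f$ is the mean of $f$, $\langle f,g\rangle$ is the mean of $f^Tg$, and $\omega=2\pi/T$. A nonzero trigonometric polynomial of degree at most $N$ has at most $2N$ zeros per period. This gives the following fact.

**(Z)** Let $f\ne0$ and $g$ have degree at most $N$. If they share $2N$ distinct zeros per period, then $g$ is a multiple of $f$.

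A real rational function is *positive real* if its real part is nonnegative in the open right half-plane. It then has no poles there, and its poles on the imaginary axis and at infinity are simple with positive residues. The reciprocal of a nonzero positive real function is positive real [16].

## III. A DYNAMICAL NETWORK MODEL WITH SATURATED CONTROLLERS

Consider the system
$$\dot x=Bu+Ed,\qquad z=\frac{\partial H}{\partial x}(x),\qquad y=B^Tz,\qquad u^-\le u\le u^+, \tag{1}$$
where $Ed$ is the constant vector of in/outflows. We call $z_i$ the *level* of vertex $i$. The Hamiltonian is called *quadratic* if $H=\sum_i x_i^2/(2M_i)$, with *sizes* $M_i>0$.

The **interior point condition** holds if the graph is weakly connected and $Bu^\circ+Ed=0$ for some $u^\circ$ with $u^-<u^\circ<u^+$. In [3] strict inequalities are required only on a spanning tree. This is equivalent, as one sees by adding small circulations around the fundamental cycles.

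It is convenient to write $w=-u$ and $w^\pm=-u^\mp$, and to drop the edge index. The saturated PI controller is
$$\dot q=y,\qquad w=\operatorname{sat}(ry+kq;w^-,w^+),\qquad r,k>0. \tag{2}$$

We consider two extensions. The first is the **saturated linear controller** $w=\operatorname{sat}(v;w^-,w^+)$, where $v$ is the output, for the input $y$, of a minimal realization of
$$K(s)=\frac ks+\sum_l\frac{k_ls}{s^2+\Omega_l^2}+K_0(s). \tag{3}$$
Here $k,k_l,\Omega_l>0$, the finite sum of resonant terms may be empty, and $K_0$ is real rational and proper with poles in the open left half-plane.

The second is the **PI controller with back-calculation anti-windup** [17],
$$v=ry+\xi,\qquad w=\operatorname{sat}(v;w^-,w^+),\qquad \dot\xi=ky-\kappa(v-w), \tag{4}$$
with $r,k,\kappa>0$. Its tracking time is $1/\kappa$ and its integral time is $r/k$.

**Definition.** An edge controller is *plug-and-play* if the following holds for every network (1) with quadratic Hamiltonian that satisfies the interior point condition. When one edge carries this controller and all others carry controllers (2) with arbitrary positive gains, $y(t)\to0$ from every initial state.

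The relevant condition on (3) will be
$$\frac1{K(s)}=\beta s+\int_0^\infty(1-e^{-s\theta})h(\theta)\,d\theta,\qquad \beta\ge0,\quad h\ge0,\quad 0<\int_0^\infty h<\infty. \tag{5}$$
For our rational $K$, this says that $1/K$ is a Bernstein function [18] other than a multiple of $s$. It is tested by a partial fraction expansion of $1/K$. The PI controller satisfies (5) with $\beta=0$ and $h(\theta)=kr^{-2}e^{-k\theta/r}$.

**Theorem 1.** *Let $H$ be $C^2$ and radially unbounded, with positive definite Hessian, and let the interior point condition hold. Suppose each edge carries either a controller (3) satisfying (5) or a controller (4) with $\kappa\le k/r$. The controllers may differ from edge to edge. Then every trajectory is bounded, $y(t)\to0$, and $x(t)$ converges to the minimizer of $H$ on $\{x:\mathbb 1^Tx=\mathbb 1^Tx(0)\}$.*

*Proof.* As in [1], absorb $u^\circ$ into the constraint intervals and the integrator states. Then $d=0$, $w^-<0<w^+$ and $\dot H=-\sum_e w_ey_e$. On a given edge put $\phi=\operatorname{sat}(\cdot\,;w^-,w^+)$ and $S(v)=\int_0^v\phi$. The function $S$ is nonnegative and radially unbounded. Since $\phi$ is nondecreasing and $1$-Lipschitz,
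$$\phi(v)(v-v')\ge S(v)-S(v')+\tfrac12\big(\phi(v)-\phi(v')\big)^2. \tag{6}$$

*Linear edges.* Since $1/K$ is rational, $h$ is a decaying exponential polynomial. Hence $h>0$ outside a discrete set, and the zeros of $K$ lie in the open left half-plane. Moreover $\operatorname{Re}(1/K)>0$ on the imaginary axis away from $0$, so there are no resonant terms. Extend $v$ and $w$ to $t<0$ by their initial values. Then
$$y(t)=\beta\dot v(t)+\int_0^\infty h(\theta)\big(v(t)-v(t-\theta)\big)d\theta+\epsilon(t),$$
where $\epsilon$ is annihilated by the numerator of $K$ and therefore decays exponentially. Define
$$V_e=\beta S(v(t))+\int_0^\infty\Big(\int_\theta^\infty h\Big)S(v(t-\theta))\,d\theta .$$
By (6),
$$wy\ge\dot V_e+\Delta_e+w\epsilon,\qquad \Delta_e=\tfrac12\int_0^\infty h(\theta)\big(w(t)-w(t-\theta)\big)^2d\theta .$$

*Anti-windup edges.* Put $D(v)=v-\phi(v)$, $\mu=\kappa r/k\in(0,1]$ and $V_e=S(\xi)/k$. Then
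$$r(wy-\dot V_e)=\big(\phi(v)-\phi(\xi)\big)(v-\xi)+\mu\phi(\xi)D(v).$$
Write $v-\xi=\phi(v)-\phi(\xi)+D(v)-D(\xi)$. The products of $\phi(v)-\phi(\xi)$ with $D(v)$ and with $-D(\xi)$ are nonnegative. Since $\mu\le1$, it follows that
$$r(wy-\dot V_e)\ge\big(\phi(v)-\phi(\xi)\big)^2+\mu\phi(v)D(v)=:r\Delta_e\ge0 .$$

*Convergence.* The terms $w\epsilon$ are integrable. Thus $H+\sum_eV_e$ is bounded and every $\Delta_e$ is integrable. Consequently $x$, $y$, the anti-windup states and the stable parts of the linear controllers are bounded. On a linear edge, the bound on $V_e$ bounds $v$ at some point of every unit time interval. The integrator state has bounded derivative, so it is bounded as well.

Take a complete solution in the limit set of the trajectory. By Fatou's lemma every $\Delta_e$ vanishes along it. On linear edges $w$ is therefore constant. On anti-windup edges $v=w=\phi(\xi)$, so that $\dot\xi=ky=-(k/r)D(\xi)$. Boundedness in backward time forces $D(\xi)=0$, hence $y=0$ and $w$ is constant.

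Thus $\dot x$ is constant, and it is zero because $x$ is bounded. So $y$ is constant, and boundedness of the integrators gives $y=0$ on the linear edges too. Since $\mathbb 1^Tx$ is conserved and $H$ is strictly convex, this identifies the limit of $x$. ∎

## IV. BASIC SETTING FOR THE CONVERSE PROBLEM

We now allow a general nonlinear controller
$$\dot q=y,\qquad \dot\xi=f(\xi,q,y),\qquad w=g(\xi,q,y),\qquad q,y,w\in\mathbb R^p, \tag{7}$$
with $\xi$ finite-dimensional and $f,g$ locally Lipschitz. It governs $p$ edges with a common tail and distinct heads. Every exchange of flow among $p+1$ vertices can be written using such edges.

A *periodic motion* is a continuous $T$-periodic solution $(\xi^*,q^*,y^*)$ of (7), with output $w^*$. Necessarily $\bar y^*=0$. If $p=1$ and $f,g$ do not depend on $q$, we drop $q$ and also admit $\bar y^*\ne0$; such a motion is called *biased*. We use three properties of a motion.

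- It is **active** if it delivers net energy: $\Pi:=-\langle w^*-\bar w^*,y^*\rangle>0$.
- It is **regular** if, for all continuous $T$-periodic pairs $(q,y)$ near $(q^*,y^*)$, the equation $\dot\xi=f(\xi,q,y)$ has a $T$-periodic solution that is Lipschitz in $(q,y)$ for the supremum norm and equals $\xi^*$ at $(q^*,y^*)$.
- It is **stable** if there are $C_0,\lambda,\rho>0$ such that any two solutions staying within $\rho$ of it on an interval $[s,t]$ satisfy
$$|\xi_1(t)-\xi_2(t)|\le C_0e^{-\lambda(t-s)}|\xi_1(s)-\xi_2(s)|+C_0\sup_{[s,t]}|(q_1,y_1)-(q_2,y_2)|. \tag{8}$$

For $f$ of class $C^1$, regularity holds if $1$ is not a Floquet multiplier of the $\xi$-equation. Stability holds if all its multipliers lie inside the unit circle.

We will use edge splitting [1] in the following form. Let $\Phi$ be continuous, nondecreasing and piecewise linear on a compact interval, with slope $\lambda_i$ on $[s_{i-1},s_i]$. Then
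$$\Phi(s)=\text{const}+\sum_{\lambda_i>0}\operatorname{sat}(\lambda_is;\lambda_is_{i-1},\lambda_is_i). \tag{9}$$
Hence parallel saturated edges with only integral action realize $w=\Phi(q)$ up to a constant. With only proportional action they realize $w=\Phi(y)$ up to a constant.

The construction starts from an idealized lossless network. It has a *ground* vertex whose level is fixed at zero, and unconstrained edges $w=kq$. Its solutions are called *free motions*. These idealizations are removed in Section V.

**Lemma 2.** *Let $N\ge2$ and $(N-1)\omega<\nu<N\omega$. There is a star, consisting of a centre, the ground and $N-1$ further leaves, with the following properties. The level of the centre maps the free motions bijectively onto the zero-mean trigonometric polynomials of degree at most $N$. At one leaf, called the tip, the $l$-th harmonic of the level is $\nu^2/(\nu^2-l^2\omega^2)$ times that of the centre.*

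*Proof.* Take $\nu_1=0$, $\nu_N=\nu$ and $(i-1)\omega<\nu_i<i\omega$ for $1<i<N$. Expand
$$\prod_{i=1}^N\frac{i^2\omega^2-\lambda}{\nu_i^2-\lambda}=1+\sum_{i=1}^N\frac{k_i}{\nu_i^2-\lambda}.$$
The zeros and poles interlace, so all $k_i>0$. Give the centre size $1$ and join it to the ground with gain $k_1$. For $i\ge2$, join it with gain $k_i$ to a leaf of size $k_i/\nu_i^2$.

In a mode of frequency $\sqrt\lambda$, the amplitude at leaf $i$ is $\nu_i^2/(\nu_i^2-\lambda)$ times that at the centre. The balance at the centre says that the displayed function vanishes. So the $N$ modes have frequencies $\omega,\dots,N\omega$, and leaf $N$ is the tip. ∎

The edge from the centre to the tip is called the *spoke*. Its output multiplies the $l$-th harmonic of the centre by $l^2\omega^2/(\nu^2-l^2\omega^2)\ne0$, so it also determines the free motion.

Take $p$ copies of the star with a common ground. Delete the ground row from the incidence columns, and let $z$ contain the remaining levels. Since the graph is a tree, its integrator states can be written as $B_e^T\zeta$ with $\dot\zeta=z$. Let $M$ be the diagonal matrix of sizes and $L=\sum_e k_eB_eB_e^T>0$. The state $\eta=(\zeta,z)$ satisfies
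$$\dot\eta=J\eta:=(z,-M^{-1}L\zeta).$$
We use the inner product $(\eta,\eta')=\zeta^TL\zeta'+z^TMz'$. Then $J$ is skew and invertible, and $e^{TJ}=I$.

For any ordered pair of vertices $e$, put $c_e=(0,M^{-1}B_e)$. The level difference across $e$ in the free motion starting at $a$ is
$$Y_e^a(t)=(c_e,e^{tJ}a).$$
Its zero-mean primitive $Q_e^a$ is the corresponding value of $B_e^T\zeta$. For a periodic scalar function $w$ define
$$[w]_e=\frac1T\int_0^Tw(t)e^{-tJ}c_e\,dt .$$
Then $([w]_e,a)=\langle w,Y_e^a\rangle$, $[1]_e=0$ and $Y_e^{Ja}=\dot Y_e^a$.

Let $\mathcal S$ consist of the spokes $e_1,\dots,e_p$ and the pairs (tip $1$, tip $\alpha$) for $\alpha\ge2$. Let $\mathcal M$ consist of $\mathcal S$ and the pairs (tip $1$, centre $\alpha$) for $\alpha\ge2$. For $p=1$ both sets contain only the spoke.

**Lemma 3.** *A regular active motion can be approximated uniformly by regular active motions, stable if the original one is, with the following property. For suitable $N$ and $\nu$, the components of $y^*-\bar y^*$ are the levels of the centres in a free motion with initial state $a^*$, and, writing $Y_e^*=Y_e^{a^*}$ and $Q_e^*=Q_e^{a^*}$:*

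1. *The first harmonic of this free motion is nonzero.*
2. *For $e\in\mathcal S$, both $Y_e^*$ and $\dot Y_e^*$ have $2N$ simple zeros per period.*
3. *For $\alpha\ge2$, the numbers $\langle\zeta_{\mathrm{tip}\,1},z_{\mathrm{tip}\,\alpha}\rangle$ and $\langle\zeta_{\mathrm{tip}\,1},z_{\mathrm{centre}\,\alpha}\rangle$ are nonzero and have opposite signs.*
4. *On each spoke, the $2N$ critical values of $Q_e^*$ are distinct.*

*If $y^*$ is a trigonometric polynomial of degree $N\ge2$, this $N$ can be used.*

*Proof.* By regularity, a small uniform change of $y^*$ that preserves its mean gives a nearby periodic motion. Regularity, activity and stability persist. By Fejér's theorem we may therefore assume that $y^*$ is a trigonometric polynomial of degree $N\ge2$ with nonzero first harmonic. We may also assume that the $N$-th harmonics $n_\alpha$ of its components are nonzero, and that $n_\alpha$ is not a real multiple of $n_1$ for $\alpha\ge2$.

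Let $\nu\uparrow N\omega$, so that $\Gamma=\nu^2/(\nu^2-N^2\omega^2)\to-\infty$. The level of tip $\alpha$ is $\Gamma n_\alpha$ plus bounded lower harmonics. Thus for $e\in\mathcal S$ the function $Y_e^*/\Gamma$ converges, with its derivatives, to a nonzero pure $N$-th harmonic. This gives 2. The numbers in 3 equal $\Gamma^2\iota+O(1)$ and $\Gamma\iota+O(1)$, where $\iota\ne0$ is the inner product of $n_\alpha$ with the primitive of $n_1$. This gives 3.

Fix such a $\nu$. On a spoke, add $s\cos(\omega t+\theta)$ to $Q_e^*$, choosing $\theta$ so that the cosine takes distinct values at the critical points. These values are the derivatives of the critical values with respect to $s$ at $s=0$. Hence 4 holds for small $s\ne0$, while 1–3 persist. ∎

Fix such a motion. The next lemma shows that integral edges can make any exchange between the modes that conserves total energy.

**Lemma 4.** *There is a constant $C$ such that every $V\perp a^*$ can be written as $V=\sum_{e\in\mathcal M}[\Phi_e(Q_e^*)]_e$. Here $\Phi_e$ is continuous and piecewise linear on the spokes, is linear and nondecreasing on the other pairs, and has Lipschitz constant at most $C|V|$.*

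*Proof.* Let $a_\alpha^*$ be the component of $a^*$ in star $\alpha$, and let $e$ be the spoke of that star. As $\Phi$ ranges over the continuous piecewise linear functions, the vectors $[\Phi(Q_e^*)]_e$ form a subspace of the state space of this star. They are orthogonal to $a_\alpha^*$, because $\langle\Phi(Q_e^*),\dot Q_e^*\rangle=0$.

Let a state $b$ of this star be orthogonal to the subspace, and let $t_0$ be a zero of $Y_e^*$. Take
$$\Phi(q)=\max\{0,\;1-|q-Q_e^*(t_0)|/s\}.$$
The integral of $\Phi(Q_e^*)$ near $t_0$ is of exact order $\sqrt s$. By property 4, all other solutions of $Q_e^*(t)=Q_e^*(t_0)$ are regular points, and they contribute $O(s)$. Letting $s\to0$ in $\langle\Phi(Q_e^*),Y_e^b\rangle=0$ gives $Y_e^b(t_0)=0$. By (Z), $b$ is a multiple of $a_\alpha^*$. So the subspace is the whole orthogonal complement of $a_\alpha^*$ within the star.

Next let $e$ join tip $1$ to the tip or centre $i$ of star $\alpha\ge2$. The vector $[Q_e^*]_e$ is orthogonal to $a^*$ and involves only stars $1$ and $\alpha$. Its inner product with $a_\alpha^*$ is $-\langle\zeta_{\mathrm{tip}\,1},z_i\rangle$, and by property 3 both signs are available. Nonnegative multiples of these vectors can therefore match $(V,a_\alpha^*)$ for all $\alpha\ge2$. The remainder is orthogonal to every $a_\alpha^*$ and is supplied by the spokes. Using a fixed finite basis of functions on each spoke gives the bound. ∎

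The last ingredient is a damper that consumes little energy but strongly opposes changes of the waveform. For $e\in\mathcal S$ let $t_{e,1},\dots,t_{e,2N}$ be the zeros of $\dot Y_e^*$. Fix $\sigma>0$ with $2N\sigma\sum_{e\in\mathcal S}\max|Y_e^*|<\Pi$. For $\delta>0$ put
$$\chi_e(s)=\sigma\sum_{i=1}^{2N}\operatorname{sat}\Big(\frac{s-Y_e^*(t_{e,i})}\delta;-1,1\Big),\qquad X(b)=\sum_{e\in\mathcal S}\big[\chi_e(Y_e^*+Y_e^b)-\chi_e(Y_e^*)\big]_e .$$

**Lemma 5.** *There are $c,C>0$ such that, for all small $\delta$ and all $b\perp Ja^*$ with $|b|\le\delta$,*
$$(b,X(b))\ge c|b|^2/\sqrt\delta,\qquad |(Ja^*,X(b))|\le C\delta .$$

*Proof.* Suppose that $Y_e^b(t_{e,i})=0$ for all $e$ and $i$. By (Z) on the spokes, the component of $b$ in star $\alpha$ is $\lambda_\alpha Ja_\alpha^*$ for some scalar $\lambda_\alpha$. By property 3, the levels of tips $1$ and $\alpha$ are linearly independent. Applying (Z) to this pair of tips gives $\lambda_\alpha=\lambda_1$. Hence $b$ is a multiple of $Ja^*$.

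By compactness there is $c_1\in(0,\frac12]$ such that every $b\perp Ja^*$ satisfies $|Y_e^b(t_{e,i})|\ge2c_1|b|$ for some $e,i$. For a fixed small $c_2>0$ and $|t-t_{e,i}|\le c_2\sqrt\delta$ we then have
$$|Y_e^b(t)|\ge c_1|b|,\qquad |Y_e^*(t)-Y_e^*(t_{e,i})|\le\delta/2,$$
the latter because $t_{e,i}$ is a critical point. On this interval
$$\big(\chi_e(Y_e^*+Y_e^b)-\chi_e(Y_e^*)\big)Y_e^b\ge\sigma c_1^2|b|^2/\delta .$$
By monotonicity the left-hand side is nonnegative at all times and for all pairs. Integration gives the first estimate.

Finally, $\langle\chi_e(Y),\dot Y\rangle=0$ for every smooth periodic $Y$. Hence
$$(Ja^*,X(b))=-\sum_{e\in\mathcal S}\langle\chi_e(Y_e^*+Y_e^b),\dot Y_e^b\rangle ,$$
and $|\chi_e|\le2N\sigma$ gives the second estimate. ∎

## V. A CONVERSE PASSIVITY THEOREM

We can now state the main result.

**Theorem 6.** *Let the controller (7) have a regular active $T$-periodic motion, and let $\varepsilon_0>0$. There is a finite weakly connected network with quadratic Hamiltonian, containing one copy of (7) and saturated PI controllers (2) on all other edges, with the following properties.*

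*(a) The closed loop has a $T$-periodic solution on which the input of (7) stays within $\varepsilon_0$ of $y^*$.*

*(b) If the motion is unbiased and stable, there is a nonempty open set of initial states for which, on every interval $[nT,(n+1)T]$ with $n\ge0$, this input stays within $\varepsilon_0$ of some time shift of $y^*$.*

*(c) If the motion is unbiased, then $d=0$ and the PI edges alone satisfy the interior point condition. For any motion, if $p=1$ and $g$ takes values in $[w^-,w^+]$, the whole network satisfies the interior point condition with this constraint on the edge of (7).*

*If $y^*$ is a zero-mean trigonometric polynomial of degree $N\ge2$, then $pN+1$ vertices suffice.*

**Remark 7.** The sign condition on $\Pi$ is sharp, apart from the case $\Pi=0$. On any periodic solution of a network, the energy balance gives $\sum_e\langle w_e-\bar w_e,y_e\rangle=0$. A PI edge contributes $\langle\phi(kq+ry)-\phi(kq),y\rangle\ge0$, where $\phi$ is its saturation function. So a motion with $\Pi<0$ cannot be sustained by any PI network.

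*Proof of Theorem 6.* Replace the motion by one given by Lemma 3. We first choose $\delta$ small and then a second parameter $\varepsilon$ small. Constants implied by $O(\delta)$ depend on neither. The motion is assumed unbiased except in Step 5.

*Step 1: power balance.* By the choice of $\sigma$, the equation
$$\sum_{e\in\mathcal S}\langle r_0Y_e^*+\chi_e(Y_e^*),Y_e^*\rangle=\Pi$$
defines a number $r_0>0$, bounded independently of $\delta$. Write $\alpha$ also for the pair (ground, centre $\alpha$). The sum of the first two terms below is orthogonal to $a^*$. Lemma 4 therefore gives functions $\Phi_e$ with
$$\sum_\alpha[w_\alpha^*]_\alpha+\sum_{e\in\mathcal S}[r_0Y_e^*+\chi_e(Y_e^*)]_e+\sum_{e\in\mathcal M}[\Phi_e(Q_e^*)]_e=0. \tag{10}$$
Their Lipschitz constants have a bound $\Lambda$ independent of $\delta$.

*Step 2: the network.* Divide all sizes and gains of the stars by $\varepsilon$, which leaves $J$ unchanged. Connect (7) between the ground and the centres. Using (9), add parallel edges that realize $r_0y+\chi_e(y)$ for $e\in\mathcal S$ and $\Phi_e(q)$ for $e\in\mathcal M$. On a spoke $\Phi_e$ need not be monotone. There we realize $\Phi_e(q)+\Lambda q$ instead, and subtract $\Lambda$ from the spoke gain $k_N/\varepsilon$. We also add a correction $\gamma\in[-1,1]$, to be chosen, to the gain of the first spoke. For small $\varepsilon$ the spoke gains remain positive.

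We work in a fixed compact neighbourhood of the orbit $(e^{tJ}a^*,\xi^*(t))$, and remove the idealizations as follows. Give the ground a large finite size, and measure $z$ relative to its level. Replace every zero proportional or integral gain by a small positive one. Give the tree edges constraint intervals so wide that they never saturate in the neighbourhood. We also take these intervals wide enough to complete a choice of interior flows on the other edges to a balanced flow. This proves (c) for unbiased motions.

Every integrator state outside the tree equals $B_e^T\zeta$ plus an offset that is constant in time. The nominal offsets are $\bar q^*$ for (7) and zero for the PI edges. In the variable $a=e^{-tJ}\eta$ the network equations become $\dot a=-\varepsilon W$, where
$$\begin{aligned}W=e^{-tJ}\Big(&\sum_\alpha w_\alpha c_\alpha+\sum_{e\in\mathcal S}\big(r_0Y_e^a+\chi_e(Y_e^a)\big)c_e\\&+\sum_{e\in\mathcal M}\Phi_e(Q_e^a)c_e+\gamma Q_{e_1}^ac_{e_1}+c^0+R\Big).\end{aligned} \tag{11}$$
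Here $Y_e^a$ and $Q_e^a$ are evaluated at $a(t)$ and $t$. The constant vector $c^0$ comes from (9). The continuous remainder $R$ accounts for the finite ground, the small gains, and deviations of the PI offsets from zero. For given $\delta$ and $\varepsilon$, we choose these so that $|R|\le\delta$. Then $|W|$ has a bound that depends on $\delta$ but not on $\varepsilon$.

*Step 3: the mean drift.* Let $\mathcal B=\{b\perp Ja^*:|b|\le\delta\}$. Suppose that, over a whole number of periods,
$$|a(t)-a^*-b|\le\delta^2,\qquad |w(t)-w^*(t)|\le C_1\delta, \tag{12}$$
with $b\in\mathcal B$ and $C_1$ independent of $\delta$. The term $e^{-tJ}c^0$ has mean zero, and $\chi_e$ has Lipschitz constant at most $2N\sigma/\delta$. Subtracting (10) from the mean of (11) therefore gives
$$\bar W=X(b)+\gamma[Q_{e_1}^*]_{e_1}+O(\delta),$$
uniformly in $\gamma$. Put $A=\langle Y_{e_1}^*,Y_{e_1}^*\rangle>0$, and note that $(Ja^*,[Q_{e_1}^*]_{e_1})=-A$. By Lemma 5 there is a constant $C_2$ such that
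$$\big|\gamma+(Ja^*,\bar W)/A\big|\le C_2\delta. \tag{13}$$
From now on $|\gamma|\le C_2\delta$. Lemma 5 then gives $(b,\bar W)\ge c|b|^2/\sqrt\delta-O(\delta)|b|$. Thus, for small $\delta$,
$$(b,\bar W)\ge c\,\delta^{3/2}/8\qquad\text{whenever }\delta/2\le|b|\le\delta. \tag{14}$$

*Step 4: the periodic solution.* Use the nominal offsets. Consider triples $(b,\gamma,\tilde a)$ with $b\in\mathcal B$, $|\gamma|\le C_2\delta$, and $\tilde a$ continuous and $T$-periodic with $|\tilde a|\le\delta^2$. Set $a=a^*+b+\tilde a$. Let $\xi$ be the periodic response to the inputs $q_\alpha=\bar q_\alpha^*+Q_\alpha^a$ and $y_\alpha=Y_\alpha^a$. By regularity, (12) holds. Compute $W$ from (11), and map the triple to
$$\Big(\operatorname{proj}_{\mathcal B}(b-\bar W),\quad \gamma+(Ja^*,\bar W)/A,\quad -\varepsilon\int_0^t(W-\bar W)\Big),$$
where $\operatorname{proj}_{\mathcal B}$ is the nearest-point projection.

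By (13), for small $\varepsilon$ this map takes the closed convex set of triples into itself. It is continuous, and its image is relatively compact by the Arzelà–Ascoli theorem. Schauder's theorem gives a fixed point.

At the fixed point, $(\bar W,b'-b)\ge0$ for all $b'\in\mathcal B$. Taking $b'=0$ and using (14) shows that $|b|<\delta/2$. Hence $\bar W$ is parallel to $Ja^*$. The second component of the map gives $(Ja^*,\bar W)=0$, so $\bar W=0$. The third then gives $\dot a=-\varepsilon W$. Thus $\eta=e^{tJ}a$ and $\xi$ form a $T$-periodic solution with $y-y^*=O(\delta)$. The ground level is periodic too, by conservation of total storage. This proves (a), and we keep this value of $\gamma$.

*Step 5: biased motions.* Move the tail of the edge governed by (7) to a new vertex of the same large size $M_0$ as the ground. Let its level be the ground level minus $\bar y^*+\upsilon(t)$. Add to the unknowns of Step 4 the continuous $T$-periodic function $\upsilon$, with $|\upsilon|\le\delta$. The controller input is now $Y_1^a+\bar y^*+\upsilon$, so (12) still holds.

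Let $F$ be the flow into the ground from the PI edges. Impose constant outflows $\bar F$ at the ground and $\bar w$ at the new vertex. The remainder $R$ now uses the ground velocity $(F-\bar F)/M_0$. Update $\upsilon$ to
$$M_0^{-1}\int_0^t\big(F-\bar F-w+\bar w\big).$$
For large $M_0$ this is bounded by $\delta$, and $|R|\le\delta$. Step 4 again gives a periodic solution. All storages are periodic, so the two outflows sum to zero.

Since the motion is active, $w^*$ is not constant, and for small $\delta$ neither is $w$. If $g$ takes values in $[w^-,w^+]$, then $\bar w$ lies in the interior of this interval. The wide tree edges complete it to a flow satisfying the interior point condition.

*Step 6: the open set.* Assume (8), and choose an integer $\ell\ge1$ with $C_0e^{-\lambda\ell T}\le\frac12$. Let $\mathcal U$ be the open set of pairs $(\eta,\xi)$ such that, for some $\theta$,
$$|\eta-e^{\theta J}a^*|<\delta,\qquad |\xi-\xi^*(\theta)|<C_3\delta .$$
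Let the offsets range over a small neighbourhood of their nominal values, of radius at most $\delta$. We show that, for a suitable constant $C_3$, the flow over time $\ell T$ maps $\mathcal U$ into itself. Below, $C$ denotes a constant independent of $C_3$, $\delta$ and $\varepsilon$.

Replace $\theta$ by a value that minimizes $|\eta-e^{\theta J}a^*|$. The first harmonic is nonzero, so $\theta$ changes by $O(\delta)$ modulo $T$. Hence $|\xi-\xi^*(\theta)|\le(C_3+C)\delta$. The closed loop is autonomous, so we may start the clock at $t=\theta$. Then $a(\theta)=a^*+b$ with $b\perp Ja^*$ and $|b|<\delta$.

For small $\varepsilon$, as long as the solution stays in the neighbourhoods used above and $t\le\theta+\ell T$, we have $|a(t)-a(\theta)|\le\delta^2$. By (8),
$$|\xi(t)-\xi^*(t)|\le C_0e^{-\lambda(t-\theta)}(C_3+C)\delta+C\delta .$$
Fix $C_3>3C$. For small $\delta$ these bounds keep the solution in the neighbourhoods, and (12) holds throughout. We take $C_1$ large enough for both this step and Step 4. At the final time $|\xi-\xi^*|<C_3\delta$, and
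$$a-a^*=b-\varepsilon\ell T\bar W .$$
If $|b|\ge\delta/2$, then (14) shows that this vector is shorter than $b$ for small $\varepsilon$. Otherwise its length is at most $\delta/2+\delta^2<\delta$.

So the solution returns to $\mathcal U$, and the argument repeats. On each block of $\ell$ periods, $y$ is within $O(\delta)$ of a time shift of $y^*$. The variables $\eta$, $\xi$, the offsets and the ground level are coordinates on the closed-loop state space, and the ground level is unrestricted. This proves (b). ∎

## VI. PLUG-AND-PLAY CONDITIONS FOR LINEAR AND ANTI-WINDUP CONTROLLERS

By Theorem 6, a saturated edge controller with a regular active motion is not plug-and-play. We use this to show that both conditions in Theorem 1 are necessary.

**Theorem 8.** *The saturated linear controller (3) is plug-and-play if and only if (5) holds. If (5) fails, $K\ne k/s$ and there are no resonant terms, then in some network as in the Definition load balancing fails for a nonempty open set of initial states.*

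*Proof.* *Sufficiency* is contained in Theorem 1.

*Necessity.* If $K=k/s$, the network with two vertices and this single edge has small undamped oscillations. Let $K\ne k/s$. Write the controller in the form (7), with $\xi$ the state of a minimal realization of $K-k/s$, and put $\psi=1/K$.

Consider only those $\omega>0$ for which no $jl\omega$, with $l$ a nonzero integer, is a pole or zero of $K$. This excludes a countable set. All motions of period $T=2\pi/\omega$ are then regular, and they are stable if there are no resonant terms. Every trigonometric polynomial $v$ occurs in such a motion, with $y=\psi(d/dt)v$; its mean is set by the integrator. By Theorem 6 it suffices to prove (5) under the assumption that none of these motions is active.

Scaling $v$ and adding constants shows that, under this assumption,
$$\langle\operatorname{sat}(v;a,b),y\rangle\ge0\qquad\text{for all }a<b .$$
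Take $v=-(1-\cos\omega t)P(t)$, where $P$ is a positive trigonometric polynomial. Its only maximum in a period is $v(0)=0$. As $s\downarrow0$, the nonnegative function $\operatorname{sat}(v;-s,0)+s$ concentrates at $t=0$. Since $\bar y=0$, we obtain
$$y(0)\ge0. \tag{15}$$
By continuity this also holds for $P\ge0$. The choices $P=1\pm\sin\omega t$ give
$$\big|\operatorname{Im}\psi(2j\omega)-2\operatorname{Im}\psi(j\omega)\big|\le2\operatorname{Re}\psi(j\omega). \tag{16}$$

In particular $\operatorname{Re}K_0(j\omega)=\operatorname{Re}K(j\omega)\ge0$. By the minimum principle $K_0$ is positive real, and hence so are $K$ and $\psi$. We have $\psi(0)=0$. If $\psi$ had poles on the positive imaginary axis, letting $2j\omega$ approach the lowest one would contradict (16). Therefore
$$\psi(s)=\beta s+\int_0^\infty(1-e^{-s\theta})h(\theta)\,d\theta,$$
with $\beta\ge0$ and $h$ a real, decaying exponential polynomial. Inequality (15) now reads
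$$\int_0^T(1-\cos\omega\theta)P(-\theta)\sum_{n\ge0}h(\theta+nT)\,d\theta\ge0 .$$
Nonnegative trigonometric polynomials are dense in the nonnegative continuous periodic functions. So the sum is nonnegative on $(0,T)$. Letting $T\to\infty$ gives $h\ge0$, and $h\ne0$ because $K\ne k/s$. ∎

**Example VI.1.** For a PI controller with a first-order filter, $K=(r+k/s)/(1+\tau s)$ with $\tau>0$, we have
$$\frac1K=\frac\tau rs+\Big(1-\frac{\tau k}r\Big)\frac s{rs+k}.$$
It is plug-and-play if and only if $\tau<r/k$.

**Example VI.2.** The PID controller $K=r+k/s+k_ds/(1+\tau s)$, with positive parameters, is input strictly passive when there are no constraints. Condition (5) forces $K$ to decrease on $(0,\infty)$. But $K'(s)=-k/s^2+k_d/(1+\tau s)^2$ is positive for large $s$ whenever $k_d>k\tau^2$. In that case one saturated PID edge makes a suitable PI network oscillate forever, from an open set of initial states.

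**Example VI.3.** The internal model controller $K=r+k/s+k_1s/(s^2+\Omega^2)$, with positive parameters, is of the type used without constraints in [4]. Here $\psi(j\Omega)=0$ while $\operatorname{Im}\psi(2j\Omega)\ne0$, so (16) fails for $\omega$ near $\Omega$. The resulting active motion has degree $2$. Hence this controller, followed by a saturation, sustains a periodic oscillation in a PI network with three vertices and no in/outflows.

The second condition concerns a controller with nonlinear internal dynamics.

**Theorem 9.** *The anti-windup controller (4) is plug-and-play if and only if $\kappa\le k/r$.*

*Proof.* *Sufficiency* is contained in Theorem 1.

*Necessity.* Let $\mu=\kappa r/k>1$ and take $[w^-,w^+]=[0,1]$. We prescribe a continuous periodic function $v=w+D$, where $w=\operatorname{sat}(v;0,1)$. Eliminating $y$ from (4) gives
$$(r/k)\dot\xi=w+(1-\mu)D-\xi .$$
Let $G$ be the filter $1/(1+rs/k)$ acting on periodic functions. Then $\xi=G(w+(1-\mu)D)$ and $y=(v-\xi)/r$ define a periodic motion. With $\tilde w=w-\bar w$,
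$$r\langle\tilde w,y\rangle=\langle\tilde w,w-Gw\rangle+\big\langle\tilde w+(\mu-1)G^*\tilde w,\,D\big\rangle, \tag{17}$$
where $(G^*\tilde w)(t)=\int_0^\infty e^{-\theta}\tilde w(t+r\theta/k)\,d\theta$.

For small $\tau>0$ take $T=\tau^{-2}$. Let $w(0)=1$, $w=0$ on $[\tau,1/\tau]$ and $w=1$ on $[2/\tau,T]$, with linear interpolation in between. As $\tau\to0$ we have $\bar w\to1$. Uniformly on $[-\tau,0]$, it follows that $\tilde w\to0$ and $G^*\tilde w\to-1$. Fix $\tau$ so that $\tilde w+(\mu-1)G^*\tilde w<0$ on this interval.

Let $D$ be a large multiple of a nonzero, nonnegative continuous function supported in $[-\tau,0]$ modulo $T$. This is consistent with $w=\operatorname{sat}(w+D;0,1)$, because $w=1$ there. By (17) the motion is active.

It remains to check regularity. The right-hand side of the $\xi$-equation is globally Lipschitz and nonincreasing in $\xi$. Its slope is $-\kappa$ wherever $v>1$, which holds on a fixed time interval for all solutions near the motion. So the period map is a uniform contraction near $\xi^*(0)$ and is Lipschitz in $y$. Its fixed point is therefore Lipschitz in $y$. The motion is regular, and Theorem 6(a),(c) completes the proof. ∎

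## VII. CONCLUSIONS

Networks of storages and saturated PI controllers can sustain, to any accuracy, every regular periodic motion along which an attached controller delivers energy. The proof uses a resonant star to carry the waveform, split integral edges to redistribute power among its harmonics, and split proportional edges to hold it in place. As a result, the Bernstein condition for the linear controllers (3) and the bound $\kappa\le k/r$ for the anti-windup controllers (4) are necessary and sufficient for plug-and-play load balancing.

The network constructed depends on the controller under test, and its tree edges are lightly damped. The results therefore do not determine which controllers are safe when the ratios $r/k$ of the other edges are restricted in advance. For resonant and anti-windup controllers we proved that a periodic solution exists, but not that the failure occurs on an open set of initial states.
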